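# Refresh to Remember: An Area Law for the Capacity of Horizon-Independent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent policy that must keep a cue through an unbounded, perturbed delay needs one attractor per cue (Bakija et al., 2026). We determine how many cues this mechanism can hold. A memory of $d$ units with perturbations of size $\eta$ has about $\eta^{-d}$ distinguishable states. We show that its capacity at long horizons is governed instead by the *area* of the surfaces on which its update changes affine regime. With $P$ switching hyperplanes and horizon $T$, the optimal capacity is $P\eta^{-(d-1)}+(\eta T)^{-d}$, up to logarithmic factors. For updates of bounded curvature, the optimal exponent at infinite horizon is $d-\frac12$. Horizon independence therefore costs a ReLU cell exactly one unit, and a cell of bounded curvature exactly half a unit. Both limits are reached by cycles that continually rewrite their own content. Fixed points cannot approach them: a gated recurrent unit (GRU) of fixed size holds a bounded number of cues on fixed points, whatever its weights, but can hold $\eta^{-(d-6)+o(1)}$ cues in motion.

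## 1 Introduction

In a delayed-cue task, an agent sees a cue, waits through an idle phase, and then acts on the cue. Bakija et al. (2026) call a policy *delay-horizon independent* (DHI) if it is optimal at every delay, at bounded cost. They prove that a compact memory with a continuous update needs at least two attractors to remain DHI under small perturbations. They also observe that concurrent cues multiply the number of attractors required, and that $d$ bistable units supply $2^d$ of them.

This leaves open how far multistability scales. A unit with perturbations of size $\eta$ resolves about $\log_2(1/\eta)$ bits, and a bistable unit keeps only one. Packing bounds the number of cues by $\eta^{-d}$, and a cell that rounds every unit at every step attains this order. That cell, however, needs about $1/\eta$ thresholds per unit. The question is how much of the state a cell of bounded size, or of bounded curvature, can protect forever.

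We answer it with matching bounds. Related work is discussed in Appendix A. Our contributions are as follows.

**Capacity obeys an area law.** Every cue held for long enough owns a patch of the surface on which the update changes regime. This bounds the capacity of piecewise affine cells, smooth cells and gated RNNs. For piecewise affine cells, the law also holds under Gaussian noise.

**Refresh attains it.** One construction, which passes digits between units and rounds what is left behind, matches the bound for piecewise affine cells and for every smoothness $1<s\le2$. A variant runs on an unmodified GRU.

**Fixed points fall short.** In a ReLU cell or GRU of fixed size, the number of cues held on fixed points stays bounded as $\eta\to0$.

| Cell with $d\ge2$ state units | Cues on fixed points | Optimal exponent of $1/\eta$ at $T=\infty$ |
|---|---|---|
| Bounded $C^s$ norm, $1<s\le 2$ | $O(\eta^{-d/s})$ | $d-1+1/s$ |
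| ReLU network of large enough fixed size | $O(1)$ | $d-1$ |
| GRU, arbitrary weights | $O(1)$ | between $d-6$ and $d-\frac12$ |

## 2 The capacity of an idle map

Let $\mathcal H=[0,1]^d$, with the maximum norm, and let $f:\mathcal H\to\mathcal H$ be the *idle map*, the memory update under the idle input. Gated RNNs act on $[-1,1]^d$, which only rescales $\eta$ by two. Throughout, $0<\eta\le\frac12$, and implied constants may depend on $d$.

An *$\eta$-orbit* is a sequence in $\mathcal H$ with $\|h_{n+1}-f(h_n)\|\le\eta$. This is the perturbation model of Bakija et al.

**Definition 2.1 (Capacity).** The map $f$ *holds $K$ cues up to horizon $T$* if there are states $c_1,\dots,c_K$ and a policy $\pi:\mathcal H\to\{1,\dots,K\}$ such that $\pi(h_n)=i$ for every $\eta$-orbit with $h_0=c_i$ and every $1\le n\le T$. The largest such $K$ is $K(f,\eta,T)$. We write $K(f,\eta)$ when $T=\infty$.

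The encoding and the policy are unrestricted, but the policy does not know the delay.

For continuous $f$ and $T=\infty$, the bounded precision required by DHI is automatic. If $x$ were a limit of states reachable from $c_i$ and also of states reachable from $c_j$, then $f(x)$ would be reachable from both. The reachable sets of distinct cues are therefore at positive distance.

**Definition 2.2 (Walls).** A closed set $W$ with $\partial\mathcal H\subseteq W\subseteq\mathcal H$ is a *wall set* for $(f,\eta)$ if, on each connected component of $\mathcal H\setminus W$, the map $f$ is within $\eta/4$ of an affine map. We write $|W|_\eta$ for the least number of cubes of side $\eta$ that cover $W$.

We say that $f$ *has $P$ walls* if it is affine on each open cell of an arrangement of $P$ hyperplanes. For a ReLU network, $P$ is bounded in terms of the number of neurons alone.

## 3 Memory dynamics at capacity

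We first bound the capacity (Section 3.1), then attain the bound (Section 3.2) and show that fixed points cannot (Section 3.3). We finally turn to random perturbations (Section 3.4). All proofs are in Appendix B.

### 3.1 Wall area bounds capacity

**Theorem 3.1 (Area law).** For every map $f:\mathcal H\to\mathcal H$, every wall set $W$ and every $T\ge1$,
$$K(f,\eta,T)\le 5^d\,|W|_\eta+\left(\frac{24\log_2(4/\eta)}{\eta T}\right)^d .$$
In particular, $K(f,\eta)\le5^d|W|_\eta$.

No continuity or bound on the weights is assumed. The attractors may also lie far from the walls. The proof follows the tube of perturbed trajectories of a cue. If no direction contracts, perturbations accumulate and the tube takes up a large volume. If some direction contracts, the tube can be slid along it, without changing the decision, until it touches a wall.

**Corollary 3.2 (Upper bounds).**

1. If $f$ has $P$ walls, then $K(f,\eta)=O\big((P+1)\eta^{-(d-1)}\big)$.
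2. If $\|f\|_{C^s}\le M$, with $1<s\le2$ and $M\ge1$, then $K(f,\eta)=O\big(M^{1/s}\eta^{-(d-1+1/s)}\big)$.
3. If $f$ is the idle map of a GRU, a tanh RNN or a bistable recurrent cell (BRC or nBRC), then $K(f,\eta)=O\big(\eta^{-(d-1/2)}\log(1/\eta)\big)$, uniformly in the weights.

### 3.2 Refresh attains the bound

**Theorem 3.3 (Matching constructions).** Let $d\ge2$.

1. There are $c,C>0$ such that, for $C\le P\le1/\eta$, some ReLU network $f$ with $O(P)$ neurons and at most $P$ walls satisfies
$$K(f,\eta)\ge \frac{c\,P\,\eta^{-(d-1)}}{\log^{2(d-1)}(1/\eta)} .$$
2. For all $s>1$ and $\varepsilon>0$ there is an $M$ such that, for every small $\eta$, some $f$ with $\|f\|_{C^s}\le M$ satisfies $K(f,\eta)\ge\eta^{-(d-1+1/s)+\varepsilon}$.
3. For every $\varepsilon>0$, a single map $f$ satisfies $K(f,\eta)\ge\eta^{-(d-1)+\varepsilon}$ for all small $\eta$ simultaneously. It can be taken to be a ReLU network or a $C^\infty$ map.

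The construction keeps one unit as workspace. It moves the leading digits of another unit into the workspace, one at a time. This magnifies the error in the donor until a coarse rounding can remove it. The donor then becomes the workspace.

The identity map holds at least $(3\eta T)^{-d}$ cues up to horizon $T$, by placing them on a grid. Together with Theorems 3.1 and 3.3, this gives the capacity at every horizon.

**Corollary 3.4 (Capacity against horizon).** For $d\ge2$, $C\le P\le1/\eta$ and $1\le T\le\infty$, the maximum of $K(f,\eta,T)$ over maps with $P$ walls equals
$$P\,\eta^{-(d-1)}+(\eta T)^{-d},$$
up to a factor polynomial in $\log(1/\eta)$.

Up to logarithms, a perfect integrator is thus optimal until $T\approx(P\eta)^{-1/d}$. Beyond that point, a longer horizon costs no further capacity.

Refresh also works in a standard cell.

**Theorem 3.5 (Refresh in a GRU).** For $d\ge7$ and every small $\eta$, some single-layer GRU with $d$ units satisfies
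$$K(f,\eta)=\Omega\Big(\big(\eta\log^9(1/\eta)\big)^{-(d-6)}\Big).$$

### 3.3 Fixed points fall short

Say that a cue *rests on* a periodic orbit if one of its $\eta$-orbits reaches that orbit. This holds in particular when its unperturbed trajectory converges to it.

**Proposition 3.6.** Suppose $f$ holds $K$ cues forever.

1. If all cues rest on fixed points, then $K=O(1)$ for the cells of Corollary 3.2(3), uniformly in the weights and in $\eta$. For those of Corollary 3.2(2), $K=O((M/\eta)^{d/s})$.
2. If $f$ is continuous with $P$ walls and all cues rest on orbits of period at most $q$, then $K\le q(P+1)^{dq}$.

The cycles of Theorem 3.3 have period $O(\log(1/\eta))$. By part 2, this order is necessary for a ReLU cell of fixed size.

### 3.4 Beyond worst-case perturbations

**Theorem 3.7 (Gaussian area law).** Let $f:\mathbb R^d\to\mathcal H$ be measurable with $P$ walls, and let $h_{n+1}=f(h_n)+\eta\xi_n$ with independent standard Gaussian vectors $\xi_n$. Let $T\ge3$. Suppose a measurable policy satisfies $\Pr(\pi(h_n)=i\mid h_0=c_i)\ge\frac23$ for all $i\le K$ and $1\le n\le T$. Then
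$$K=O\left((P+1)\,\eta^{-(d-1)}\sqrt{\log T}\,\log\frac1\eta+\Big(\frac{\log(1/\eta)}{\eta^2T}\Big)^{d/2}\right).$$

Random perturbations replace the drift $\eta T$ by the diffusion $\eta\sqrt T$, and change the area term only by logarithms.

## 4 Discussion

Bakija et al. identify multistability as the only robust mechanism for DHI. Our results give the limit of that mechanism, in bits and to leading order: $(d-1)\log_2(1/\eta)$ for ReLU cells of fixed size, and $(d-\frac12)\log_2(1/\eta)$ under bounded curvature.

**On the role of motion.** For two cues, their experiments show that a memory that settles in one step is enough. Near capacity, Proposition 3.6 shows that the memory has to keep moving throughout the idle phase.

**Limitations.** *Remaining gaps.* For $s>2$ we only place the exponent between $d-1+1/s$ and $d-\frac12$. For the GRU we only place it between $d-6$ and $d-\frac12$.

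*Scope.* The bounds are sharp for fixed $d$ as $\eta\to0$. Perturbations act on the state, and not on intermediate neurons or weights. The constructions are explicit, and we make no claim that training finds them.

## Appendix A. Related work

**Noisy recurrent memory.** Casey (1996) and Maass and Orponen (1998) showed that noise reduces a bounded analog state to finitely many classes. Braverman, Rojas and Schneider (2015) relate a memory of order $\log(1/\eta)$ to space complexity. Recent work gives packing bounds (Zhang and Xu, 2026) and shows that affine updates lack the error correction needed for state tracking (Chung et al., 2026). Jordan et al. (2021) catalogue the attractors of GRUs with one or two units. To our knowledge, no earlier bound improves on the packing exponent $d$ for the classes studied here when $d\ge2$.

**Counting attractors.** Smooth and piecewise affine planar maps can have infinitely many attractors (Newhouse, 1974; Simpson, 2014). Araújo (2000) proved that finitely many survive at each noise level. Our results give a rate for this finiteness. In dimension one, it is classical to assign each attracting cycle to a critical point, a discontinuity or an endpoint (Singer, 1978; Nogueira and Pires, 2015). Theorem 3.1 is a quantitative counterpart of that idea in any dimension.

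**Stacks and refresh.** Storing a stack in the digits of a unit goes back to Moore (1990) and Siegelmann and Sontag (1995). Asarin and Bouajjani (2001) study such simulations under perturbation. Periodic requantization is an established technique in analog hardware (Cauwenberghs and Yariv, 1994), and our GRU uses the standard successive-approximation converter. We borrow these devices. The area law, and the constructions that match its exponents, are the contribution here.

## Appendix B. Deferred proofs

### B.1 Proof of Theorem 3.1

Put $\epsilon=\eta/4$ and $B=[-\epsilon,\epsilon]^d$. Take the map that equals the affine approximant on each component of $\mathcal H\setminus W$, and equals $f$ on $W$. Compose it with the homothety from $[-\epsilon,1+\epsilon]^d$ onto $[\epsilon,1-\epsilon]^d$, which moves points by at most $2\epsilon$. The result $g$ is affine on each component, with $\|g-f\|\le3\epsilon$ and $g(\mathcal H)+B\subseteq\mathcal H$. Every $\epsilon$-orbit of $g$ is thus an $\eta$-orbit of $f$.

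Let $T$ be finite and $t=\lfloor(T-1)/2\rfloor$. The sets
$$O_i=\{z\in\mathcal H:\pi(g^t(z))=i\}$$
are pairwise disjoint. Fix a cue $i$, and define its tube by $R_0=g(c_i)+B$ and $R_{n+1}=g(R_n)+B$. Then $\pi=i$ on $R_n$ for $n\le2t$, so $R_n\subseteq O_i$ for $n\le t$.

*Case 1: some $R_n$ with $n<t$ meets $W$.* Since $R_n$ is a union of translates of $B$, the set $O_i$ contains a translate of $B$ that meets $W$.

Otherwise, by induction, each $R_n$ with $n<t$ is compact, convex and contained in a single component. Let $A_n$ be the linear part of $g$ there. Write $A_{n,j}=A_{n-1}\cdots A_j$, with $A_{n,n}=I$. For $n\le t$, the set $R_n$ is a translate of
$$\sum_{j=0}^nA_{n,j}B. \tag{1}$$

*Case 2: some $v$ with $\|v\|=1$ has $\|A_{t,0}v\|\le\epsilon$.* Put $R_n^\lambda=R_n+\lambda A_{n,0}v$. Let $\lambda^*>0$ be the least $\lambda\ge0$ for which some $R_n^\lambda$ with $n<t$ meets $W$. It exists and is at most $1$, because $W$ is closed and contains $\partial\mathcal H$.

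For $\lambda<\lambda^*$ and $n<t$, the set $R_n^\lambda$ lies in the same component as $R_n$. Hence
$$g(R_n^\lambda)=g(R_n)+\lambda A_{n+1,0}v\subseteq R_{n+1}^\lambda .$$
At the last step $\lambda A_{t,0}v\in B$, so $g(R_{t-1}^\lambda)\subseteq R_t$. It follows that $g^t(R_n^\lambda)\subseteq R_{t+n}$, and so $R_n^\lambda\subseteq O_i$. Taking $\lambda$ close to $\lambda^*$, we find in $O_i$ a translate of $B$ at distance at most $\epsilon$ from $W$.

*Case 3: $\|A_{t,0}v\|>\epsilon$ for every unit vector $v$.* Put $D_n=|\det A_{n,0}|^{1/d}$, so that $D_t\ge\epsilon$. Since $R_n\subseteq\mathcal H$, (1) gives $2\epsilon D_n/D_j\le1$ for $j\le n\le t$. All the $D_n$ therefore lie in $[2\epsilon^2,1/(2\epsilon)]$.

This interval is covered by at most $\Lambda=3\log_2(1/\epsilon)$ intervals of the form $[a,2a]$. One of them contains $D_j$ for at least $(t+1)/\Lambda$ indices $j$. Let $n$ be the last such index. The Brunn–Minkowski inequality, applied to (1), gives
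$$\operatorname{vol}(R_n)^{1/d}\ge\sum_{j\le n}2\epsilon\frac{D_n}{D_j}\ge\frac{\epsilon(t+1)}{\Lambda}\ge\frac{\eta T}{24\log_2(4/\eta)} .$$

*Counting.* The cues in Cases 1 and 2 own disjoint cubes of volume $(2\epsilon)^d$ in the $3\epsilon$-neighborhood of $W$. That neighborhood has volume at most $(10\epsilon)^d|W|_\eta$, so there are at most $5^d|W|_\eta$ such cues. The cues in Case 3 own disjoint subsets of $\mathcal H$ with the volume above, which gives the second term. Letting $T\to\infty$ gives the last claim. ∎

### B.2 Proof of Corollary 3.2

A hyperplane section of $\mathcal H$ is covered by $O(\eta^{-(d-1)})$ cubes of side $\eta$, which proves part 1. For part 2, Taylor's theorem shows that a grid of mesh $c(\eta/M)^{1/s}$, with $c$ small, is a wall set. It has $O((M/\eta)^{1/s})$ hyperplanes.

Part 3 uses the following consequence of the o-minimality of the real exponential field (Wilkie, 1996; van den Dries, 1998).

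**Uniform finiteness.** *If a family of subsets of $\mathbb R^d$ is defined by one first-order formula in $+,\times,<,\exp$ with real parameters, then its members have a uniformly bounded number of connected components.*

Each listed cell is smooth and is defined by such a formula, with the weights as parameters. Let $S_\lambda$ be the set of $x\in\mathcal H$ at which $|\partial_v^2f_i(x)|>\lambda$ for some $i$ and some $v$ of the form $e_a$ or $e_a+e_b$. These derivatives determine the Hessian.

On a line of direction $v$, the set $\{|\partial_v^2f_i|>\lambda\}$ consists of $O(1)$ intervals. On each of them the second derivative has constant sign and $f_i$ is bounded, so its length is $O(\lambda^{-1/2})$. Thus $\operatorname{vol}S_\lambda=O(\lambda^{-1/2})$.

Now thicken $S_\lambda$ by $r\le1$ along each axis in turn. By uniform finiteness on lines, each thickening adds volume $O(r)$. The $r$-neighborhood of $S_\lambda$ therefore has volume $O(\lambda^{-1/2}+r)$.

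Subdivide $\mathcal H$ dyadically. Split a cube of side $r$ whenever $r>\eta$ and the cube meets $S_{c\eta/r^2}$. For a small constant $c$, the map $f$ is within $\eta/4$ of an affine map on each final cube of side greater than $\eta$. Let $W$ consist of the boundaries of all final cubes, together with the whole of each final cube of side at most $\eta$.

The split cubes of side $r$ have total volume $O(r/\sqrt\eta)$, so there are $O(r^{1-d}/\sqrt\eta)$ of them. Each contributes $O((r/\eta)^{d-1})$ to $|W|_\eta$. Summing over $O(\log(1/\eta))$ scales and applying Theorem 3.1 proves part 3. ∎

### B.3 Proof of Theorem 3.3

Fix integers $n\ge2$, $k\ge4$, $N\ge1$ and $p\in\{0,n\}$. Put $\delta=2^{-k-2}$, and assume
$$200\,d\,n\,2^{n+k}N\eta\le1. \tag{2}$$

*Step 1: the code.* Let $U$ be the set of binary words of length $n$ that begin and end with $1$ and have no $k$ equal consecutive symbols. It is closed under reversal. Define the *tails*
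$$G=\{\delta(1+j/(2N)):0\le j<N\}\subset[\delta,\tfrac32\delta).$$
For a word $w$ and a tail $\tau$, put $\langle w,\tau\rangle=\sum_jw_j2^{-j}+2^{-|w|}\tau$.

Let $w$ be a nonempty suffix of a word in $U$. The first $k$ binary digits of $\langle w,\tau\rangle$ include both a $0$ and a $1$, so $\langle w,\tau\rangle\in[4\delta,1-4\delta]$. If $w=bw'$, then $\langle w,\tau\rangle=(b+\langle w',\tau\rangle)/2$. This lies in $I_b$, where
$$I_0=[4\delta,\tfrac{1-\delta}2],\qquad I_1=[\tfrac{1+\delta}2,1].$$

*Step 2: the map.* Let $\theta$ be nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. The function
$$\rho(x)=\delta+\frac{\delta}{2N}\sum_{j=0}^{N-2}\theta\Big(\frac{2N(x-\delta)}{\delta}-j\Big)$$
equals $\tau$ within distance $\delta/(8N)$ of each $\tau\in G$. Consider the following four rules. Coordinates that are not mentioned are unchanged.

| Rule | Box | Update |
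|---|---|---|
| Expand | $x_d\le\frac34\delta$ | $x_d\leftarrow2x_d$ |
| Move $b\in\{0,1\}$ | $x_d\ge\delta,\ x_1\in I_b$ | $(x_1,x_d)\leftarrow(2x_1-b,\ (x_d+b)/2)$ |
| Round | $x_d\ge\delta,\ x_1\le\frac32\delta$ | $x\leftarrow(x_2,\dots,x_d,\ 2^{-p}\rho(x_1))$ |

The boxes are pairwise at distance at least $\delta/4$. Each update $g_r$ maps the $\delta/8$-neighborhood of its box in $\mathcal H$ into $\mathcal H$. Choose cutoffs $\chi_r$ with values in $[0,1]$, equal to $1$ within distance $\delta/16$ of box $r$ and to $0$ from distance $\delta/8$ on. We assemble the rules in two ways.

- *Smooth version.* Take $\theta$ and $\chi_r$ smooth, and $f=\sum_r\chi_rg_r$. Then $\|f\|_{C^s}\le C_{d,k,s}(1+2^{-p}N^{s-1})$.
- *ReLU version.* Take $\theta$ and $\chi_r$ piecewise affine with $O(1)$ pieces. Set $f=\sum_r\min(\chi_r,\max(g_r,0))$ coordinatewise. Each minimum compares $O(1)$ affine pieces with $O(N)$ others, so $f$ has $O(N)$ neurons and $O(N)$ walls.

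In both versions, $f$ maps $\mathcal H$ to itself and follows each rule within distance $\delta/16$ of its box.

*Step 3: the cycles.* A *code state* is a point
$$\big(\langle u_1,\tau_1\rangle,\dots,\langle u_{d-1},\tau_{d-1}\rangle,\ 2^{-p}\tau_d\big),\qquad u_i\in U,\ \tau_i\in G .$$
From it, $f$ performs $p$ expansions, $n$ moves and one rounding. We call these at most $3n$ steps a *pass*. Writing $\tilde u_1$ for the reversal of $u_1$, the pass ends at the code state
$$\big(\langle u_2,\tau_2\rangle,\dots,\langle u_{d-1},\tau_{d-1}\rangle,\ \langle\tilde u_1,\tau_d\rangle,\ 2^{-p}\tau_1\big).$$
No intermediate state is a code state, since its last coordinate is not in $2^{-p}G$. After $2d(d-1)$ passes the initial state returns. The code states therefore lie on at least $|U|^{d-1}N^d/(2d^2)$ distinct cycles.

*Step 4: robustness.* Compare an $\eta$-orbit from a code state with the exact orbit. Give an exact coordinate $\langle w,\tau\rangle$ the length $\ell=|w|$, and a coordinate $2^{-j}\tau$ the length $\ell=j$. Its *scaled error* is $2^\ell$ times its absolute error.

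Suppose that all scaled errors so far are at most $\delta/(16N)$. Then both orbits use the same rule. Expansions and moves preserve the scaled errors. Rounding erases the error of the first coordinate and shifts the others. Each perturbation adds at most $2^n\eta$ to each scaled error.

Every error is erased within $d$ passes, so the scaled errors remain at most $3dn2^n\eta$. By (2), this is at most $\delta/(16N)$, which closes the induction.

Now suppose two $\eta$-orbits from code states visit the same point, possibly at different times. Continue from that point without perturbation. After $d$ roundings all errors are erased, so the continuation lies on both exact cycles. The two cycles therefore coincide. Choosing one code state per cycle gives
$$K(f,\eta)\ge|U|^{d-1}N^d/(2d^2). \tag{3}$$

*Step 5: parameters.* For part 1, take the ReLU version with $p=0$, $k=\lceil\log_28n\rceil$ and $N=\lfloor c'P\rfloor$, for a small constant $c'$. Choose the $n-2$ inner bits of a word at random. Each window of length $k$ is constant with probability at most $2^{2-k}$, so a union bound gives $|U|\ge2^{n-3}$.

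Let $n$ be the largest integer with $3200\,dn^22^nN\eta\le1$. Then $n\ge2$ if $c'$ is small, (2) holds, and $2^nN=\Omega(\eta^{-1}\log^{-2}(1/\eta))$. Now (3) gives part 1.

For parts 2 and 3, fix $k=2m$ with $m\ge3$. Cut a word into blocks of length $m$, force every complete block to begin with $10$, and force the last bit to be $1$. Every window of length $k$ contains a complete block. Hence $|U|\ge2^{n(1-2/m)-1}$ for $n\ge m$.

For part 2, take the smooth version with $p=n$ and $N=\lfloor2^{n/(s-1)}\rfloor$. Its $C^s$ norm is bounded independently of $n$. For the largest $n$ allowed by (2), we have $2^nN=\eta^{-1+o(1)}$ and $N=\eta^{-1/s+o(1)}$. Then (3) gives
$$K(f,\eta)\ge\eta^{-(d-1+1/s)+2d/m+o(1)},$$
and it suffices to take $m>2d/\varepsilon$.

For part 3, take $p=0$ and $N=1$. Neither version of $f$ then depends on $n$. Apply (3), for each $\eta$, with the largest $n$ allowed by (2). ∎

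### B.4 Proof of Theorem 3.5

Let $\sigma$ be the logistic function. Under a constant input, a GRU updates each unit by
$$h_i\leftarrow(1-a_i)h_i+a_i\tanh(b_i+r_i\ell_i(h)).$$
The gates $a_i$ and $r_i$ are $\sigma$ of arbitrary affine functions of $h$, and $\ell_i$ is an arbitrary linear form. We call the tanh term the *candidate*. With $r_i=\frac12$, its argument is an arbitrary affine function.

Let $n$ be the largest integer with $n^92^n\eta\le1$. Put
$$L=10\ln(1/\eta)=\Theta(n),\qquad\gamma=n^{-3},\qquad S(x)=\tanh(x/\eta^2).$$
We use $D=d-5$ data units $y_i$, indexed modulo $D$, and five control units $\varphi,\psi,\kappa,\omega_1,\omega_2$.

*Step 1: the schedule.* Time is divided into passes $j=0,\dots,D-1$, repeated cyclically. Each pass has steps $k=0,\dots,n+1$. The intended control values are as follows.

- The flag $\psi$ is $1$ at $k=0$, and the flag $\varphi$ is $1$ at $k=n+1$. Both are $-1$ otherwise.
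- The fast clock $\kappa$ equals $\kappa_k=1-(1-\gamma)^k$.
- The slow clock is $\omega_m=1-2\lambda^j(1-\lambda)/(1-\lambda^D)$, with $\lambda=2^{-m}$ and $m=1,2$.

Let $\theta$ be the midpoint of $\kappa_{n-1}$ and $\kappa_n$. Let $\theta'$ be the midpoint of the values of $\omega_1$ in passes $D-2$ and $D-1$.

Both $2^{-j}$ and $4^{-j}$ are affine in $\omega$. For $0\le i<D$, there is therefore an affine function $q_i(\omega)$ equal to $4^D(2^{-j}-2^{-i})^2$ in pass $j$. It vanishes in pass $i$ and is at least $1$ in the other passes. Define the cell as follows.

| Unit | $\sigma^{-1}(a)$ | Candidate |
|---|---|---|
| $\varphi$ | $L$ | $S(\kappa-\theta-\varphi-1)$ |
| $\psi$ | $L$ | $S(\varphi)$ |
| $\kappa$ | $\sigma^{-1}(\gamma)+L(\varphi+1)$ | $\tanh(L(1-\varphi))$ |
| $\omega_m$ | $\sigma^{-1}(1-2^{-m})+L(\varphi-1)$ | $S(\theta'-\omega_1)$ |
| $y_i$ | $-Lq_i-L(\varphi+1)+\frac L4(\psi+1)-2\ln n-(\ln2+\frac1n)\frac\kappa\gamma$ | $S\big(\sigma(-L\psi)(y_{i+1}-y_i)\big)$ |

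At the intended values, the control rows reproduce the schedule up to $O(\eta)$ per step. Their comparisons have margin $\Omega(\gamma)$.

The gate of $y_i$ is $O(\eta)$ outside pass $i$ and at step $n+1$. In pass $i$, step $0$ clears $y_i$ to $O(\eta)$. Each step $1\le k\le n$ then moves it toward $\operatorname{sign}(y_{i+1}-y_i)$, with gate
$$\alpha_k=\sigma\big(-2\ln n-(\ln2+\tfrac1n)\kappa_k/\gamma\big).$$
Since $(\kappa_{k+1}-\kappa_k)/\gamma=1-O(n^{-2})$ and $\kappa_n/\gamma\le n$,
$$\alpha_k\le n^{-2},\qquad\frac{\alpha_{k+1}}{\alpha_k}=\frac12\Big(1-\frac1n+O(n^{-2})\Big),\qquad\alpha_n\ge\frac{2^{-n}}{6n^2}.$$

*Step 2: the code.* For $u\in\{\pm1\}^n$, put $v_0=0$ and $v_k=v_{k-1}+\alpha_k(u_k-v_{k-1})$. Then $|v_k|\le2n^{-2}$, and $\sum_{l>k}\alpha_l\le(1-\frac1n+O(n^{-2}))\alpha_k$. For large $n$,
$$u_k(v_n-v_{k-1})\ge(1-2n^{-2})\alpha_k-(1+2n^{-2})\sum_{l>k}\alpha_l\ge\frac{\alpha_k}{2n}\ge\mu:=\frac{2^{-n}}{12n^3}. \tag{4}$$
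Applying (4) at the first index where two words differ shows that the $2^n$ values $v_n(u)$ are at least $2\mu$ apart.

If $y_{i+1}=v_n(u)$, then (4) also shows that the comparisons of pass $i$ return $u_1,\dots,u_n$, each with margin $\mu$. The pass thus rebuilds $v_n(u)$ in $y_i$.

*Step 3: robustness.* Start at the beginning of pass $0$, with code values in $y_1,\dots,y_{D-1}$. As long as all comparisons in use keep half their margin, the following bounds hold in turn along any $\eta$-orbit.

- The flags have error $O(\eta)$.
- The fast clock is reset each pass with error $O(L\eta)$ and gains $O(\eta)$ per step. Its error is $O(n\eta)$.
- The slow clock gains $O(n\eta)$ per pass, and its previous error is halved or quartered. Its error is $O(n\eta)$.
- The data gates therefore have error $O(Ln\eta+n\eta/\gamma)=O(n^4\eta)$.
- A data unit gains $O(n^4\eta)$ per step, its previous error is not amplified, and it is cleared every $D$ passes. Its error is $O(n^5\eta)$.

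A rebuilt value inherits no error from its source, because the comparisons saturate. Since $n^5\eta\le n^{-4}2^{-n}=o(\mu)$, all comparisons do keep half their margin, and the bounds hold forever.

*Step 4: decoding.* At any time, $\omega_1$ identifies the pass $j$, and the units $y_{j+1},\dots,y_{j+D-1}$ identify a tuple of $D-1$ words. Each pass rotates this tuple cyclically. The policy outputs its rotation class. Hence $K\ge2^{n(D-1)}/(D-1)$, where $D-1=d-6$ and $2^n=\Omega(\eta^{-1}\log^{-9}(1/\eta))$. ∎

### B.5 Proof of Proposition 3.6

Suppose two fixed points lie in a connected set on which $\|f(x)-x\|\le\eta/2$. A chain in that set with steps at most $\eta/2$ joins them, and it is an $\eta$-orbit. Distinct cues therefore cannot rest on these two points.

For the cells of Corollary 3.2(3), the fixed-point set has $O(1)$ components by uniform finiteness. For $C^s$ maps, consider two fixed points in one closed cube of the grid of Section B.2, with affine approximant $g$. We have $\|g(x)-x\|\le\eta/4$ at both points, hence on the segment between them. So $\|f(x)-x\|\le\eta/2$ on that segment, and each cube serves at most one cue. This proves part 1.

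For part 2, the arrangement has at most $(P+1)^d$ closed cells, and $f$ is affine on each. Suppose two periodic orbits have the same period and visit the same sequence of cells. Their convex combinations are then also orbits. Changing the coefficient by at most $\eta$ per step gives an $\eta$-orbit from one to the other. Each sequence of at most $q$ cells thus serves at most one cue. ∎

### B.6 Proof of Theorem 3.7

We follow Section B.1, with Gaussian laws in place of tubes and with Euclidean norms. Let $W$ be the union of the $P$ hyperplanes and the $2d$ face hyperplanes of $\mathcal H$. Put $t=\lfloor(T-1)/2\rfloor$, and choose $1\le r=O(\sqrt{\log T})$ with $t\Pr(|\xi|>r)\le\frac1{40}$.

The supremum over cues of the density of $h_1$ has integral $O(\eta^{-d})$, so $K=O(\eta^{-d})$. We may therefore assume $r\eta\le1$. Let $p_i(x)$ be the probability that the policy outputs $i$ after $t$ steps from $x$. Then $\sum_ip_i\le1$.

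Fix $i$ and put $G_0=\mathcal N(f(c_i),\eta^2I)$. Let $\Sigma_n$ be the covariance of $G_n$, and $R_n$ its ellipsoid of Mahalanobis radius $r$. As long as $R_n$ misses $W$, define $G_{n+1}$ by applying the affine piece of $f$ on $R_n$ and adding noise. Define $A_{n,j}$ as before.

For $n\le t$, the law $G_n$ is within $\frac1{40}$ of the law of $h_{n+1}$ in total variation. Hence $\int p_i\,dG_n\ge\frac12$. Also $\Sigma_n\succeq\eta^2I$. Each $R_n$ lies in $Q=[-1,2]^d$, because $f$ takes values in $\mathcal H$ and $r\eta\le1$.

*Case 1: some $R_n$ with $n<t$ meets $W$.* Put $G=G_n$.

*Case 2: none does, and some unit vector $v$ has $|A_{t,0}v|\le\eta/(10\sqrt d)$.* Shift each $G_n$ by $\lambda A_{n,0}v$ to obtain $G_n^\lambda$. Some shifted ellipsoid, of index $n<t$, first meets $W$ at a value $\lambda^*\le\sqrt d$.

For $\lambda<\lambda^*$, running the chain for $t-n$ steps from $G_n^\lambda$ gives a law within $\frac1{40}$ of $G_t^\lambda$. That law is within $\frac1{20}$ of $G_t$, since the means differ by at most $\eta/10$. In turn, $G_t$ is within $\frac1{40}$ of the law of $h_{t+1}$. Running $n$ more steps gives $\int p_i\,dG_n^\lambda\ge\frac23-\frac1{10}\ge\frac12$. By continuity, the same holds for $G=G_n^{\lambda^*}$.

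In both cases, the ellipsoid $R\subseteq Q$ of $G$ meets $W$, and $\int_Rp_i\,dG\ge\frac13$. Let $\ell\ge\eta$ be the largest standard deviation of $G$. On $R$ we have $\operatorname{dist}(x,W)\le2r\ell$, so the density of $G$ there is at most
$$\frac1{\ell\,\eta^{d-1}}\le\frac{3r\,\eta^{-(d-1)}}{\eta+\operatorname{dist}(x,W)} .$$
The right side does not depend on $i$, and its integral over $Q$ is $O(r(P+1)\eta^{-(d-1)}\log(1/\eta))$. Since $\sum_ip_i\le1$, this bounds the number of cues in Cases 1 and 2.

*Case 3: neither holds.* We have $\Sigma_n=\eta^2\sum_{j\le n}A_{n,j}A_{n,j}^{\mathsf T}$. Since $R_n\subseteq Q$, it follows that $\|A_{n,j}\|=O(1/\eta)$. As in Section B.1, every $D_n=|\det A_{n,0}|^{1/d}$ then lies between $\Omega(\eta^2)$ and $O(1/\eta)$. The same pigeonhole argument, with Minkowski's determinant inequality, gives an $n\le t$ with
$$(\det\Sigma_n)^{1/d}\ge\eta^2\sum_{j\le n}(D_n/D_j)^2=\Omega\Big(\frac{\eta^2T}{\log(1/\eta)}\Big).$$
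Finally, $\int_Qp_i\,dx\ge\frac13(\det\Sigma_n)^{1/2}$. Summing over these cues gives the second term. ∎
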